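# A Short Proof of the Bound for Optimal Bayesian Network Search Given a Super-Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perrier, Imoto and Miyano (2008) showed that an optimal Bayesian network with its skeleton inside a given graph $S$ can be found by dynamic programming over the connected subsets of $S$. For bounded degree, the running time is therefore $O(\gamma^n)$ with $\gamma<2$. We give a short, self-contained proof with the same time bound, space bound and exponential base. The degree sum of a spanning tree shows that plain memoization is fast enough, so no enumeration procedure or special data structure is needed. An injection into dominating sets, followed by a coin-tossing argument, counts the connected subsets without entropy or renewal estimates. A separate induction in the appendix improves the base and also proves the original bound for forests.

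**Keywords:** Bayesian networks, optimal search, super-structure, connected subset, dominating set

## 1. Introduction

Score-based learning of a Bayesian network asks for a directed acyclic graph (DAG) that maximizes a sum of local scores. The classical exact algorithms visit all $2^n$ subsets of the variables. Often, however, the permitted edges are known to lie in a sparse undirected graph $S$, called a super-structure.

Let $S$ have $n$ nodes and maximal degree $m$, and let $Con(S)$ be its family of connected subsets. The main theorem of Perrier, Imoto and Miyano (2008), hereafter PIM, is that the constrained optimum can be found exponentially faster than $2^n$. In full, it consists of three assertions.

- **Correctness.** It suffices to solve one subproblem for each connected subset (their Theorem 2).
- **Cost.** Given a table of at most $n2^m$ local optima, these subproblems are solved in $O(n^2\log n\,|Con(S)|)$ time and $O(|Con(S)|)$ space (their Theorem 3).
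- **Count.** $|Con(S)|=O(\beta_m^n)$, where $\beta_m=(2^{m+1}-1)^{1/(m+1)}<2$ (their Section 4.4, quoting Björklund et al., 2008a).

We prove all three from first principles. The first was already easy, and we only condense it. The work lies in the other two, and for each of them we give a different and simpler argument. PIM also report smaller bases fitted to experiments, such as $1.81$ for $m=3$. Those values are not proved in their paper, and we do not claim them.

Section 2 reviews earlier proofs, and Section 3 fixes the notation. Section 4 contains the whole proof. Section 5 compares it with its predecessors. Appendix A proves a sharper count, on which the main proof does not depend.

## 2. Related Works

Earlier work divides into the search itself and the counting of its states.

### 2.1 Optimal Search

Dynamic programming over subsets for this problem is due to Ott et al. (2004) and Koivisto and Sood (2004); see also Silander and Myllymäki (2006). PIM combined the removal of a sink with the splitting of a subset into components. Our recurrence (3) is their formulas (5) and (7) written as one.

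To obtain their cost bound, PIM take a depth-first spanning tree of an auxiliary graph on $Con(S)$. They generate this tree using sets of forbidden variables, prove the generation correct, and analyze a procedure for navigating it. They also mention memoized recursion, but estimate its cost at about $n^3|Con(S)|$ and set it aside. Inequality (4) below shows that it meets their bound.

Later work exploits further structure in $S$, such as clusters (Kojima et al., 2010) or bounded treewidth (Ordyniak and Szeider, 2013).

### 2.2 Counting Connected Subsets

Björklund et al. (2008a) proved $|Con(S)|\le\beta_m^n+n$ from the product form of Shearer's entropy inequality (Chung et al., 1986). The same inequality gives the bound $\beta_m^n$ for dominating sets (Björklund et al., 2008b), which we reprove below without it. Kangas et al. (2018) lowered the base for $m=3,4,5$ by combining entropy with a computer search. Cambie et al. (2025) gave lower bounds, and better upper bounds conditional on a conjecture.

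The closest argument to ours is that of Haslegrave (2022), and the idea of counting connected subsets by uncovering a random set in an adaptive order is found there. He bounds the probability that the random set has no isolated node, obtaining a base of about $1.956$ for $m=3$. His rounds have three outcomes and make varying progress, so he analyzes them with a renewal lemma and a stochastic domination coupling. We first pass to dominating sets. Each round then simply succeeds or fails, and it is enough to multiply probabilities.

Two smaller ingredients are also familiar. A connected set is determined by one of its nodes and its outer boundary, as in percolation arguments. Scanning a set up to its first chosen element is the branching rule of Monien and Speckenmeyer (1985).

## 3. Definitions and Preliminaries

### 3.1 Notation

Let $S$ be an undirected graph on $\mathbf X=\{X_1,\dots,X_n\}$ with all degrees at most $m$, where $m\ge1$. Write $\mathbf N(v)$ for the set of neighbors of $v$, and $\mathbf N[v]=\mathbf N(v)\cup\{v\}$.

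For $\mathbf A\subseteq\mathbf X$, let $Comp(\mathbf A)$ be the family of node sets of the components of the induced subgraph $S_{\mathbf A}$, with $Comp(\emptyset)=\emptyset$. A subset is *connected* if it has exactly one component. We abbreviate $\mathbf A\setminus\{v\}$ to $\mathbf A-v$.

An arbitrary real number $score(v,\mathbf P)$ is given for each node $v$ and each $\mathbf P\subseteq\mathbf N(v)$.

**Definition 1.** A DAG on $\mathbf A$ is *admissible* if its skeleton is a subgraph of $S_{\mathbf A}$. Its score is $\sum_{v\in\mathbf A}score(v,\mathbf{Pa}(v))$, where $\mathbf{Pa}(v)$ is the parent set of $v$. The largest score of an admissible DAG on $\mathbf A$ is denoted by $M(\mathbf A)$.

The task is to find an admissible DAG on $\mathbf X$ with score $M(\mathbf X)$.

### 3.2 Local Optima and Cost Model

For $\mathbf B\subseteq\mathbf N(v)$, let $F(v,\mathbf B)=\max_{\mathbf P\subseteq\mathbf B}score(v,\mathbf P)$. Since a proper subset of $\mathbf B$ omits some $u\in\mathbf B$,

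$$F(v,\mathbf B)=\max\big(\{score(v,\mathbf B)\}\cup\{F(v,\mathbf B-u):u\in\mathbf B\}\big).\tag{1}$$

So $F$ can be tabulated, with a maximizing parent set for each entry, by at most $n2^m$ applications of (1).

We use the cost model of PIM (Section 4.3). A subset or a score occupies $O(1)$ words. Boolean operations, comparisons and additions cost $O(1)$, and extracting the least element of a subset costs $O(\log n)$. Charging for subsets bit by bit would add only a factor $O(n)$.

## 4. Constrained Optimal Search

### 4.1 The Recurrence

**Theorem 1.** *For every nonempty $\mathbf A\subseteq\mathbf X$,*

$$M(\mathbf A)=\sum_{\mathbf C\in Comp(\mathbf A)}M(\mathbf C),\tag{2}$$

$$M(\mathbf A)=\max_{v\in\mathbf A}\Big[F(v,\mathbf N(v)\cap\mathbf A)+\sum_{\mathbf C\in Comp(\mathbf A-v)}M(\mathbf C)\Big].\tag{3}$$

**Proof:** No edge of $S$ joins two components of $\mathbf A$. An admissible DAG on $\mathbf A$ is therefore a free choice of one admissible DAG per component, which gives (2).

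No directed cycle passes through a sink (a node without children). An admissible DAG on $\mathbf A$ with sink $v$ is therefore a free choice of parents for $v$ in $\mathbf N(v)\cap\mathbf A$ and of an admissible DAG on $\mathbf A-v$. By (2), the best score of such a DAG is the bracket in (3). Every nonempty DAG has a sink, so (3) follows. ■

The right-hand sides involve $M$ only on connected subsets. The algorithm evaluates them as written, keeping $F$ and $M$ in ordinary balanced search trees.

**Algorithm 1.**

(a) Tabulate $F$ by (1).

(b) Call Solve on each component of $\mathbf X$. If $\mathbf A$ is not yet stored, Solve($\mathbf A$) evaluates (3) by recursive calls and stores $M(\mathbf A)$ with a maximizing node $v_{\mathbf A}$. It then returns the stored value.

(c) Call Build on each component of $\mathbf X$. Build($\mathbf A$) gives $v=v_{\mathbf A}$ the parent set attaining $F(v,\mathbf N(v)\cap\mathbf A)$, and calls Build on each component of $\mathbf A-v$.

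### 4.2 Time and Space

**Theorem 2.** *Algorithm 1 returns an optimal admissible DAG. It evaluates (3) once for each connected subset and for no other subset. Steps (b) and (c) take $O(n^2\log n\,|Con(S)|)$ time and $O(|Con(S)|)$ space beyond the table $F$.*

**Proof:** Recursive calls go to strictly smaller connected subsets. Hence the output is optimal by Theorem 1 and induction, and no subset is evaluated twice. Every connected $\mathbf B$ is reached: it lies in a component of $\mathbf X$, and whenever $\mathbf B\subsetneq\mathbf A$, it lies in a component of $\mathbf A-v$ for any $v\in\mathbf A\setminus\mathbf B$.

Consider one evaluation of (3), excluding the evaluations it triggers. Let $T$ be a spanning tree of $S_{\mathbf A}$. Deleting $v$ cuts $T$ into $\deg_T(v)$ connected pieces, so

$$\sum_{v\in\mathbf A}|Comp(\mathbf A-v)|\le\sum_{v\in\mathbf A}\deg_T(v)<2n.\tag{4}$$

The evaluation thus makes $O(n)$ table accesses. Each costs $O(n)$, since a table has at most $n2^n$ keys. For each $v$, a graph search lists $Comp(\mathbf A-v)$ in $O(n\log n)$ time: it extracts each node once and adds that node's unvisited neighbors with $O(1)$ set operations. One evaluation therefore costs $O(n^2\log n)$. So does all of step (c), which makes $n$ calls.

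The table for $M$ holds $O(1)$ words per connected subset. The recursion has depth at most $n\le|Con(S)|$, and it uses $O(1)$ words per level when components are generated one at a time. ■

### 4.3 The Number of Connected Subsets

Call $\mathbf D\subseteq\mathbf X$ *dominating* if it meets $\mathbf N[v]$ for every node $v$.

**Theorem 3.** $|Con(S)|\le3\beta_m^n$.

**Proof:** *The connected subsets containing a fixed node $r$ inject into the dominating sets.* Given such a subset $\mathbf A$, form $\mathbf D$ by adding to it every node with no neighbor in $\mathbf A$. Each node outside $\mathbf D$ has a neighbor in $\mathbf A$, so $\mathbf D$ is dominating. We recover $\mathbf A$ as the component of $\mathbf D$ containing $r$.

*There are at most $\beta_m^n$ dominating sets.* Toss a fair coin for each node, let $\mathbf D$ be the set of heads, and uncover the coins in rounds. In each round, take the first node $v$ such that no head has been seen in $\mathbf N[v]$. Uncover the remaining coins of $\mathbf N[v]$ one at a time, stopping at the first head. If there is none, the round fails, $\mathbf D$ is not dominating, and the process ends. Whatever has been seen before, a round fails with probability at least $2^{-(m+1)}$.

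A successful round uncovers exactly one head, and this head lies in at most $m+1$ of the sets $\mathbf N[v]$. So a further round is available as long as fewer than $n/(m+1)$ have been played. A dominating set must therefore survive $\lceil n/(m+1)\rceil$ rounds, and the number of such sets is at most

$$2^n\big(1-2^{-(m+1)}\big)^{n/(m+1)}=\beta_m^n.$$

Now apply both facts to the subgraph induced by $X_1,\dots,X_i$, with $r=X_i$. At most $\beta_m^i$ connected subsets have $X_i$ as their last node. Since $\beta_m\ge3/2$, the sum over $i\le n$ is at most $3\beta_m^n$. ■

Theorems 1–3 are the three assertions of the introduction. Like PIM, we call one application of a recurrence a *step*.

**Corollary 1.** *An optimal admissible DAG can be found in at most $n2^m+|Con(S)|\le n2^m+3\beta_m^n$ steps. For fixed $m$, this takes $O(n)$ score evaluations and $O(n^2\log n\,\beta_m^n)$ further time, which is $O(\gamma^n)$ for every $\gamma\in(\beta_m,2)$.*

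This completes the proof of the main theorem. The following supplement is proved in Appendix A. Its second bound is Proposition 1 of PIM, for which they give an outline of a long proof.

**Proposition 1.** *Fix $m\ge2$, and let*

$$\lambda_m=\Big(2^{m-1}-\tfrac12+2^{-m}\Big)^{1/(m-1)},\qquad \alpha_m=\Big(\frac{2^{m-1}+1}{2}\Big)^{1/(m-1)}.$$

*Then $|Con(S)|=O(\lambda_m^n)$, and $\lambda_m<\beta_m$. If $S$ is a forest, then $|Con(S)|=O(\alpha_m^n)$.*

In particular, Algorithm 1 runs in time $O(\beta_m^n)$ with the polynomial factors included. Table 1 compares $\lambda_m$ with the best earlier unconditional bounds known to us.

| Base | $m=3$ | $m=4$ | $m=5$ |
|---|---|---|---|
| $\beta_m$ | 1.9680 | 1.9874 | 1.9948 |
| Kangas et al. (2018) | 1.9351 | 1.9812 | 1.9940 |
| $\lambda_m$ | 1.9040 | 1.9629 | 1.9852 |

Table 1: Upper bounds on the exponential growth rate of $|Con(S)|$.

## 5. Discussion and Conclusion

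The proof keeps the recurrence of PIM and replaces the two substantial arguments that followed it. For the cost bound, inequality (4) takes the place of the auxiliary graph, the forbidden sets, the correctness proof of the enumeration and the navigation procedure. For the count, one injection and one product of probabilities take the place of Shearer's inequality, or of the renewal and coupling lemmas in Haslegrave's approach. The only outside tool in Section 4 is a balanced search tree.

The true growth rate of $|Con(S)|$ remains undetermined. For $m=3$, it lies between the lower bound of about $1.79$ of Cambie et al. (2025) and $\lambda_3=\sqrt{29/8}$.

## Appendix A.

The argument branches on whether a boundary node is included, as in the enumeration of PIM. It weights nodes by degree, in the style of measure and conquer (Fomin et al., 2009).

Put $k=m-1$ and $w_d=\big(2^k-(2^k-1)2^{-d}\big)^{1/k}$ for $d\ge0$. These weights increase with $d$ and satisfy

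$$w_0=1,\qquad w_1=\alpha_m,\qquad w_m=\lambda_m,\qquad w_d^k=\tfrac12\big(w_{d-1}^k+2^k\big).$$

We use Hölder's inequality on two points: for at most $k$ pairs $(a_y,b_y)$ of nonnegative numbers,

$$\prod_y a_y+\prod_y b_y\le2\prod_y\Big(\frac{a_y^k+b_y^k}{2}\Big)^{1/k}.\tag{5}$$

The case of fewer than $k$ pairs follows from that of exactly $k$ by padding with $(1,1)$.

**Lemma 1.** *Let $H$ be a loopless directed graph, with opposite arcs allowed, and let $\mathbf R$ be a set of its nodes. Suppose that*

*(i) each node of $\mathbf R$ has at most $k$ out-neighbors, and*

*(ii) for each arc $x\to y$, the node $y$ has at most $k$ out-neighbors other than $x$.*

*Let $c(H,\mathbf R)$ count the node sets $\mathbf B$, including $\emptyset$, in which every node is reachable from $\mathbf B\cap\mathbf R$ by a directed path inside $\mathbf B$. Then, with $d(v)$ the in-degree of $v$,*

$$c(H,\mathbf R)\le2^{|\mathbf R|}\prod_{v\notin\mathbf R}w_{d(v)}.$$

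**Proof:** We use induction on the number of nodes. If $\mathbf R=\emptyset$, the count is $1$ and the bound holds. Otherwise choose $x\in\mathbf R$, and let $\mathbf Y$ be its set of out-neighbors outside $\mathbf R$, so that $|\mathbf Y|\le k$. Separating the sets that omit $x$ from those that contain it gives

$$c(H,\mathbf R)=c(H-x,\mathbf R-x)+c\big(H-x,(\mathbf R-x)\cup\mathbf Y\big).$$

Both new instances satisfy (i) and (ii); for the nodes of $\mathbf Y$, condition (i) follows from (ii) in $H$. Outside $\mathbf R$, deleting $x$ lowers the in-degrees in $\mathbf Y$ by one and changes no others. By induction,

$$c(H,\mathbf R)\le2^{|\mathbf R|-1}\Big(\prod_{y\in\mathbf Y}w_{d(y)-1}+\prod_{y\in\mathbf Y}2\Big)\prod_{v\notin\mathbf R\cup\mathbf Y}w_{d(v)}.$$

By (5), the sum in parentheses is at most $2\prod_{y\in\mathbf Y}w_{d(y)}$. ■

**Proof of Proposition 1.** Take the subgraph induced by $X_1,\dots,X_i$. In the general case, replace each edge by two opposite arcs. In the forest case, orient each tree away from a root, choosing $X_i$ as the root of its own tree. Let $\mathbf R$ be the set of neighbors of $X_i$ in this subgraph, and delete $X_i$ to obtain $H$.

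Conditions (i) and (ii) hold because a node has at most $k$ neighbors besides any given one. The in-degrees are at most $m$ in general, and at most $1$ for a forest. If $\mathbf A$ is connected with last node $X_i$, then $\mathbf A-X_i$ is counted by $c(H,\mathbf R)$. By Lemma 1 there are at most $2^m\lambda_m^{i-1}$ such sets, and at most $2^m\alpha_m^{i-1}$ in a forest. Both bases exceed $1$, so summing over $i$ gives the two bounds. Finally, for $m\ge2$,

$$(\lambda_m/2)^{m-1}=1-2^{-m}(1-2^{1-m})\le1-2^{-m-1}=(\beta_m/2)^{m+1}<(\beta_m/2)^{m-1},$$

so $\lambda_m<\beta_m$. ■
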